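# Sparse Subspace Clustering Decouples over Independent Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a two-sentence proof of the theorem of Elhamifar and Vidal that, for data drawn from independent subspaces, a minimum ℓ₁ representation of a point uses only data from its own subspace. The ℓ₁ program splits into one program per subspace, and for every wrong subspace that program asks for the shortest vector in a kernel. The proof covers every minimizer and needs no general position assumption. We also obtain the affine version of the theorem and a bound for a noisy point. The best earlier proof we know is already short, so the simplification is modest, and we describe exactly what it removes.

## 1. Introduction

Sparse Subspace Clustering (SSC) [2] writes each data point as a combination of the others with coefficients of least ℓ₁ norm, and links it to the points that receive nonzero coefficients. Its basic guarantee [2, Theorem 1] is that, when the subspaces are independent, all of these points come from the correct subspace. Such a representation is now called *subspace preserving*.

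**Prior work on subspace-preserving recovery.** Existing arguments fall into three groups: perturbation, truncation, and general recovery conditions. The original proof [2] is by perturbation. It chooses a reference representation inside the correct subspace, subtracts it from a minimizer, splits the difference in two, and reaches a contradiction. The statement was later extended to ℓ_q norms with $q<\infty$ [3].

Truncation proofs dispense with the reference representation. They show that deleting all the wrong coefficients preserves feasibility, and then compare costs. The argument of Lu et al. [7, Theorem 2], developed further in [6, Theorems 1 and 3], is the simplest earlier proof we know and the closest to ours. It also applies to costs that are not sums over blocks.

General recovery conditions, based on dual vectors [9, 10] or on a nullspace property [4], can handle dependent subspaces. However, to use them here one must first prove the condition sufficient and then verify it.

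**Paper contributions.** We split the program into blocks before examining its minimizers. Both ingredients have appeared before. Uniqueness of components in a direct sum is used in [7, Theorem 1], for a dictionary made of bases, where there is nothing to minimize. Blockwise optimality is proved in [6, 7], but as a consequence of subspace preservation. Our observation is that the splitting can come first, after which subspace preservation needs no argument of its own.

– We prove the theorem at full strength, using only a dimension count as background.

– We obtain the whole solution set, even when the point lies in the sum of the subspaces rather than in one of them.

– We deduce the affine theorem of [2] and a bound on the wrong coefficients of a noisy point.

## 2. Independent subspaces and sparse representation

### 2.1. Components in a sum of subspaces

Linear subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ are *independent* if $\dim\sum_j\mathcal S_j=\sum_j\dim\mathcal S_j$. In that case the addition map

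$$\mathcal S_1\times\cdots\times\mathcal S_n\longrightarrow\mathcal S_1+\cdots+\mathcal S_n$$

is a linear surjection between spaces of equal dimension, hence a bijection. Thus each vector $x$ in the sum has unique *components* $x_j\in\mathcal S_j$ with $x=\sum_j x_j$.

### 2.2. The ℓ₁ program

Let $Y=[Y_1,\dots,Y_n]\Gamma\in\mathbb R^{D\times N}$, where the columns of $Y_j$ lie in $\mathcal S_j$ and $\Gamma$ is a permutation matrix. For $s\in\mathbb R^N$, let $s_j$ be the block of coefficients that multiplies $Y_j$. Then $Ys=\sum_jY_js_j$ and $\|s\|_1=\sum_j\|s_j\|_1$. SSC represents a point $y$ by a solution of

$$\min\|s\|_1\quad\text{subject to}\quad y=Ys. \tag{1}$$

## 3. Subspace-preserving recovery via decoupling

We treat linear subspaces first, and then pass to affine subspaces and to noise.

### 3.1. Linear subspaces

**Theorem 1** *Let the columns of $Y$ be drawn from independent linear subspaces $\mathcal S_1,\dots,\mathcal S_n$, and let $y\in\mathcal S_i$. Every solution of* (1) *satisfies $Y_is_i=y$ and $s_j=0$ for all $j\ne i$. In particular, $s_i\neq0$ whenever $y\neq0$.*

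**Proof.** By uniqueness of components, the constraint $y=\sum_jY_js_j$ is equivalent to

$$Y_is_i=y,\qquad Y_js_j=0\quad(j\ne i). \tag{2}$$

Since the blocks are constrained separately and their costs add, in a solution each $s_j$ with $j\ne i$ is a vector of least norm in $\ker Y_j$, which is $0$. ∎

This contains [2, Theorem 1]. The condition $y\ne0$ is implicit there, because for $y=0$ the only solution is $s=0$. The sampling and general position assumptions of [2] are needed only to ensure that a solution exists. They imply that the columns of $Y_i$ span $\mathcal S_i$, so the feasible set is nonempty and closed, and the norm attains its minimum on it.

The same two sentences solve (1) for any right-hand side $x\in\operatorname{range}Y$. If $x$ has components $x_j$, then $s$ is a solution exactly when every block $s_j$ solves

$$\min\|s_j\|_1\quad\text{subject to}\quad x_j=Y_js_j. \tag{3}$$

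For clustering, apply Theorem 1 to each column of $Y$, with the remaining columns as the dictionary. Provided these programs are feasible, the SSC graph has no edge between different subspaces. Connectivity within a subspace is not part of the theorem, and can fail in dimensions above three [8].

### 3.2. Affine subspaces

As in [2], affine subspaces $\mathcal A_1,\dots,\mathcal A_n\subset\mathbb R^D$ are *independent* if the linear subspaces $\operatorname{span}\{(a,1):a\in\mathcal A_j\}\subset\mathbb R^{D+1}$ are independent. The program becomes

$$\min\|s\|_1\quad\text{subject to}\quad y=Ys,\quad\mathbf 1^\top s=1. \tag{4}$$

The standard passage to homogeneous coordinates (see [5]) now gives [2, Theorem 2].

**Theorem 2** *Let the columns of $Y$ be drawn from independent affine subspaces $\mathcal A_1,\dots,\mathcal A_n$, and let $y\in\mathcal A_i$. Every solution of* (4) *satisfies $s_i\ne0$ and $s_j=0$ for all $j\ne i$.*

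**Proof.** Append a coordinate equal to $1$ to $y$ and to every column of $Y$. Then (4) is program (1) for independent linear subspaces and the nonzero point $(y,1)$, so Theorem 1 applies. ∎

### 3.3. Representing a noisy point

We return to linear subspaces. Suppose that the dictionary is exact, but that we observe only a point $\bar y$ with $\|\bar y-y\|_2\le\epsilon$. Following [2], consider

$$\min\|s\|_1\quad\text{subject to}\quad\|Ys-\bar y\|_2\le\epsilon. \tag{5}$$

For $x\in\operatorname{range}Y$, let $p(x)$ be the optimal value of (1) with right-hand side $x$, and let $p_j(x_j)$ be that of (3). Decoupling gives $p(x)=\sum_jp_j(x_j)$. Let $\kappa\ge0$ be any constant with $p(x)\le\kappa\|x\|_2$ on $\operatorname{range}Y$. For example, $\kappa=\sqrt N\,\|Y^+\|_2$ works, because the pseudoinverse gives the feasible vector $Y^+x$.

**Proposition 1** *If the subspaces are independent and $y\in\operatorname{range}Y_i$, then every solution of* (5) *satisfies $\sum_{j\ne i}\|s_j\|_1\le2\kappa\epsilon$.*

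**Proof.** Put $x=Ys$ and $z=x-y$. Then $\|z\|_2\le2\epsilon$, and $z_j=x_j$ for $j\ne i$. Every representation of $x$ is feasible for (5), so $s$ solves (1) with right-hand side $x$. By (3),

$$\sum_{j\ne i}\|s_j\|_1=\sum_{j\ne i}p_j(z_j)\le p(z)\le2\kappa\epsilon.\qquad∎$$

Approximate recovery when the dictionary is also noisy is a harder problem, studied in [1].

## 4. Comparison with the truncation proof

For a fair comparison, we specialize the proof of [6, 7] to one point and the ℓ₁ norm. For a minimizer $s$, it runs as follows.

1. Form the truncation $s'$, which keeps $s_i$ and sets the other blocks to zero, and put $v=Y(s-s')\in\sum_{j\ne i}\mathcal S_j$.
2. Rewrite $v=y-Y_is_i$ to see that $v\in\mathcal S_i$ as well.
3. Use $\mathcal S_i\cap\sum_{j\ne i}\mathcal S_j=\{0\}$ to get $v=0$.
4. Deduce that $s'$ is feasible, so that $\|s\|_1\le\|s'\|_1$.
5. Note that $\|s'\|_1\le\|s\|_1$, with equality only when $s'=s$.

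In our proof, steps 1–3 are replaced by equating components in (2). Steps 4–5 are replaced by the fact that a sum of costs in separately constrained variables is minimized term by term. The vectors $s'$ and $v$ and the intersection of subspaces no longer appear. The dimension count of §2.1 adds no extra work, since step 3 also needs such a count to follow from the definition of independence.

The two proofs remain closely related. Each uses the directness of the sum once and minimality once, and term-by-term minimization is itself a one-line exchange argument: a block that is not optimal can be improved while the others stay fixed. We therefore claim a shorter arrangement of known ingredients, not a new recovery mechanism. Unlike truncation, this arrangement relies on the cost being a sum over blocks, as the ℓ₁ norm is. In return, it gives (3) for every right-hand side.

## 5. Conclusions

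Over independent subspaces, the SSC program consists of $n$ separate programs. When the point lies in one of the subspaces, the programs for the other $n-1$ have zero right-hand side, and therefore zero solution. This proves the main theorem of [2], and its affine version and a noise bound follow in a few lines.
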